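# Sharp limits on the gain of centralized processing for energy-based source detection in WSNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a wireless sensor network (WSN) whose nodes have a known noise level and measure, in each of $L$ independent time slots, the energy of $M$ noisy complex samples of a common white Gaussian source. Maya and Rey Vega showed that estimating the channel gains locally causes no asymptotic loss in detection, for weak signals and under a Gaussian approximation of the energies. We use the exact law of the energies and find the worst-case cost of local processing over all network sizes and signal-to-noise ratios. It is the factor $1+1/M$, in two senses. First, the covariance of the local estimates is at most $1+1/M$ times the centralized Cramér–Rao bound. Secondly, as $L\to\infty$, a test that uses one spatial sum and does not know the gains attains at least $M/(M+1)$ times both error exponents of any centralized test on the energies. No protocol that exchanges $o(L)$ bits has better exponents than this test. The factor is best possible in both statements, for every $M$. For non-Gaussian sources with finite fourth moment, we also find the exact worst-case factor for the false alarm exponent.

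## I. Introduction

When several nodes of a WSN listen to the same random source, their energy measurements are correlated. A fusion center (FC) that collects every measurement can exploit this correlation. A fully distributed network that exchanges only a few summaries largely cannot. A designer who chooses between the two architectures needs to know how much is lost.

Maya and Rey Vega [1] studied this question for $N$ nodes that measure energies in $L$ slots with time-bandwidth product $M$. They approximated the energies by Gaussian vectors and estimated the vector $\mathbf c$ of signal-to-noise ratios (SNRs) locally. When $\|\mathbf c\|=O(L^{-1/2})$, the resulting generalized likelihood ratio (GLR) statistic has the same limit law as the global one, with non-centrality parameter $L(M+2)\|\mathbf c\|^2$. They also reduced the number of spatial sums from $L+3$ to four, and assessed this step by simulation.

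Later works treat the GLR built from the product of the marginals, for general parametric models [2] and with positivity constraints [3]. An approximate factorization of the joint density under fading is given in [4]. To our knowledge, no bound on the loss was known that holds at every SNR and network size and against the optimal centralized test.

Testing with a sublinear number of bits is classical in information theory. For finite alphabets, the optimal exponents are given by minimizations over laws with matching marginals [5]–[8]; see [9] for interactive protocols. Our converse for distributed tests adapts this idea. In general the loss with respect to an FC is unbounded, because two hypotheses can differ only in their correlation.

In this work we show that for energy measurements the loss is bounded, and we find its worst-case value.

### A. Main contributions

We use the discrete-time model of [1], with known noise variance and independent slots, before any Gaussian approximation.

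First, for a Gaussian source, the Fisher information of one slot lies between $M\boldsymbol\Sigma(\mathbf c)^{-1}$ and $(M+1)\boldsymbol\Sigma(\mathbf c)^{-1}$, where $\boldsymbol\Sigma(\mathbf c)$ is the covariance matrix of [1]. Local estimation attains the lower value, and the upper constant is sharp (Theorem 1).

Secondly, for the same source, we find all pairs of error exponents that are attainable with $o(L)$ bits. They form a region $M\mathcal R(\mathbf c)$, which one spatial sum attains without knowledge of $\mathbf c$. An FC that knows $\mathbf c$ and all the energies cannot leave $(M+1)\mathcal R(\mathbf c)$, and this constant is again sharp (Theorem 2). Spatial correlation is therefore worth at most one additional sample per slot.

Thirdly, let the slot energy $G$ of the source have any law with finite variance. When the miss probability is only required to vanish, the worst-case ratio of the false alarm exponents is exactly $\mathbb E[G^2]/(\mathbb EG)^2$ (Theorem 3).

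### B. Organization

Section II presents the model. Sections III and IV treat estimation and detection. Section V treats general sources and constructs the extremal networks, and Section VI concludes. The lemmas are proved in the appendices.

### C. Notation

Logarithms are natural, $D(\cdot\|\cdot)$ is the relative entropy, and $\preceq$ is the positive semidefinite order. We write $x^+=\max(x,0)$, $\bar\alpha=1-\alpha$, and
$$\phi(x)=x-\log(1+x),\qquad \kappa=\frac{M}{M+1}.$$
The gamma density with shape $M$ and unit scale is $\gamma_M$. For $G\sim\gamma_M$ and $G'\sim\gamma_{M+1}$ we will use the identity $\mathbb E[G\,h(G)]=M\,\mathbb E[h(G')]$.

## II. Model

After normalization by the noise variance, the measurements in [1, eq. (2)] are
$$Z_k(l)=\sum_{p=1}^M\big|\sqrt{c_k}\,s_{l,p}+a_{l,p,k}\big|^2,\qquad k\in[1:N],\ l\in[1:L].\tag{1}$$
The $s_{l,p}$ and $a_{l,p,k}$ are independent circular complex Gaussian variables of unit variance. Channel phases are omitted because they do not affect the law of the energies. Under $\mathcal H_0$ we have $\mathbf c=\mathbf 0$, and under $\mathcal H_1$ we have $\mathbf c\in[0,\infty)^N\setminus\{\mathbf 0\}$. We take (1) as exact, for any integer $M\ge1$.

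Let $P_{\mathbf c}$, with density $p_{\mathbf c}$, be the law of the vector $\mathbf Z$ measured in one slot. Let $G=\sum_p|s_{l,p}|^2\sim\gamma_M$ be the source energy in that slot. Given $G$, the $Z_k$ are independent with the non-central gamma densities $q_{c_kG}$, where
$$q_\theta(z)=e^{-\theta}F_M(\theta z)\gamma_M(z),\qquad F_M(u)=\sum_{j\ge0}\frac{u^j}{j!\,(M)_j},\tag{2}$$
and $(M)_j=M(M+1)\cdots(M+j-1)$.

The Laplace transform of $q_\theta$ is $(1+w)^{-M}e^{-\theta w/(1+w)}$. Averaging over $G$ gives a multivariate gamma law [10]:
$$\mathbb E_{\mathbf c}\big[e^{-\mathbf w^T\mathbf Z}\big]=\Delta(\mathbf w)^{-M},\qquad \Delta(\mathbf w)=\Big(1+\sum_k\frac{c_kw_k}{1+w_k}\Big)\prod_k(1+w_k).\tag{3}$$
In particular, $Z_k$ is gamma with shape $M$ and scale $1+c_k$, and $\mathbf Z$ has covariance $M\boldsymbol\Sigma(\mathbf c)$, where
$$\boldsymbol\Sigma(\mathbf c)=\mathbf c\mathbf c^T+2\,\mathrm{diag}(\mathbf c)+\mathbf I_N.$$

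We compare two classes of tests as $L\to\infty$, with $N$, $M$ and $\mathbf c$ fixed. Tests in both classes may be randomized and may depend on $\mathbf c$.

- A *centralized* test is any function of the $NL$ energies.
- In a *zero-rate* test, each node sees its own energies, and the nodes exchange at most $o(L)$ bits over a connected graph before one of them decides. Any number of rounds and shared randomness are allowed.

The algorithm of [1] is zero-rate when its messages use $o(L)$ bits in total.

A sequence of tests *attains* $(E_0,E_1)\in(0,\infty)^2$ if its false alarm and miss probabilities satisfy
$$P_{\rm fa}\le e^{-LE_0+o(L)},\qquad P_{\rm md}\le e^{-LE_1+o(L)}.$$
The sets of pairs attained by centralized and by zero-rate tests are denoted by $\mathcal R_{\rm C}(\mathbf c)$ and $\mathcal R_{\rm D}(\mathbf c)$.

## III. Local versus global estimation

Maximizing the marginal likelihood of node $k$ over $c_k>-1$ gives
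$$\hat c_k=\frac1{LM}\sum_{l=1}^LZ_k(l)-1.\tag{4}$$
The vector $\hat{\mathbf c}$ is unbiased and has covariance $\boldsymbol\Sigma(\mathbf c)/(LM)$. Let $\mathbf i(\mathbf c)$ be the Fisher information matrix of $p_{\mathbf c}$, with one-sided derivatives where $c_k=0$.

**Theorem 1.** *In model (1), for all $N,M\ge1$ and $\mathbf c\in[0,\infty)^N$,*
$$M\,\boldsymbol\Sigma(\mathbf c)^{-1}\preceq\mathbf i(\mathbf c)\preceq(M+1)\,\boldsymbol\Sigma(\mathbf c)^{-1}.\tag{5}$$
*Hence $\mathrm{Cov}(\hat{\mathbf c})\preceq(1+1/M)\,(L\,\mathbf i(\mathbf c))^{-1}$. The left inequality in (5) is an equality at $\mathbf c=\mathbf 0$. For every $M$, the constant $M+1$ cannot be lowered, even for $N=2$.*

We need a bound for a single node, proved in Appendix B.

**Lemma 1.** *For $\theta\ge0$, the Fisher information of $q_\theta$ satisfies $J(\theta)\le1/(M+2\kappa\theta)$.*

*Proof of Theorem 1.* Let $\ell_k=\partial_\theta\log q_\theta(Z_k)$, evaluated at $\theta=c_kG$. Given $G$, these variables are independent and centered, with variances $J(c_kG)$. The score of $p_{\mathbf c}$ in the direction $\mathbf v$ is
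$$U_{\mathbf v}=\mathbb E\Big[\sum_kv_kG\ell_k\,\Big|\,\mathbf Z\Big].$$
Since $q_\theta$ has mean $M+\theta$, we have $\mathrm{Cov}(\mathbf Z,U_{\mathbf v})=M\mathbf v$. The Cauchy–Schwarz inequality for $U_{\mathbf v}$ and $\mathbf v^T\boldsymbol\Sigma^{-1}\mathbf Z$ gives the left side of (5). At $\mathbf c=\mathbf 0$ the score is $\sum_kv_k(Z_k-M)$, so equality holds there.

Scaling $\mathbf c$ has the same effect on $\mathbf Z$ as scaling $G$, and the scale score of $\gamma_M$ is $G-M$. Thus $U_{\mathbf c}=\mathbb E[G-M\mid\mathbf Z]$, and for every real $t$,
$$U_{\mathbf v}=\mathbb E\Big[t(G-M)+\sum_k(v_k-tc_k)G\ell_k\,\Big|\,\mathbf Z\Big].$$
The terms inside the expectation are orthogonal, so
$$\mathbf v^T\mathbf i(\mathbf c)\mathbf v\le Mt^2+\sum_k(v_k-tc_k)^2\,\mathbb E[G^2J(c_kG)].$$
By Lemma 1 and Jensen's inequality,
$$\mathbb E[G^2J(c_kG)]\le M\,\mathbb E\Big[\frac{G'}{M+2\kappa c_kG'}\Big]\le\frac{M+1}{1+2c_k}.$$
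The right side of (5) now follows from the Woodbury formula, in the form
$$\min_t\Big\{t^2+\sum_k\frac{(v_k-tc_k)^2}{1+2c_k}\Big\}=\mathbf v^T\boldsymbol\Sigma(\mathbf c)^{-1}\mathbf v.$$

For sharpness take $\mathbf c=(0,b)$, so that $[\boldsymbol\Sigma^{-1}]_{11}=1$. The score for $c_1$ is $(Z_1/M-1)\,\mathbb E[G\mid Z_2]$. As $b\to\infty$, $Z_2/b\to G$ in mean square. Hence $[\mathbf i(\mathbf c)]_{11}\to\mathbb E[G^2]/M=M+1$. ∎

**Remark 1.** The Gaussian approximation in [1] has information $(M+2)\mathbf I_N$ at $\mathbf c=\mathbf 0$, while the exact value is $M\mathbf I_N$. The two extra units come from the approximation and are not present in the energies (1).

## IV. Fully distributed versus centralized detection

### A. The statistic and the exponent regions

Consider the statistic
$$T=M\sum_{k=1}^N\phi(\hat c_k^+).\tag{6}$$
It is the normalized product-of-marginals log-GLR of [2], [3], applied to the exact marginals. It needs one spatial sum and no knowledge of $\mathbf c$.

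For $\alpha\in(0,1)$ and $x\ge0$ define
$$A_\alpha(x)=\max_{0\le w<\bar\alpha/\alpha}\Big\{\alpha\log(1+w)+\frac{\alpha xw}{1+w}+\bar\alpha\log\Big(1-\frac{\alpha w}{\bar\alpha}\Big)\Big\},\tag{7}$$
$$K_\alpha(\mathbf c)=\min_{\sigma>0}\Big\{\alpha\,\phi(\sigma-1)+\sum_kA_\alpha(\sigma c_k)\Big\}.\tag{8}$$
The following region does not depend on $M$:
$$\mathcal R(\mathbf c)=\big\{(E_0,E_1)\in(0,\infty)^2:\ \bar\alpha E_0+\alpha E_1\le K_\alpha(\mathbf c)\text{ for some }\alpha\in(0,1)\big\}.$$

**Theorem 2.** *In model (1), for all $N,M\ge1$ and all nonzero $\mathbf c\in[0,\infty)^N$,*
$$M\,\mathcal R(\mathbf c)=\mathcal R_{\rm D}(\mathbf c)\subseteq\mathcal R_{\rm C}(\mathbf c)\subseteq(M+1)\,\mathcal R(\mathbf c).\tag{9}$$
*Each $(E_0,E_1)\in M\mathcal R(\mathbf c)$ is attained by deciding $\mathcal H_1$ when $T>E_0$. For every $M$ and every $0<\beta<M+1$, there are $N$ and $\mathbf c$ such that $\mathcal R_{\rm C}(\mathbf c)\not\subseteq\beta\,\mathcal R(\mathbf c)$.*

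Thus, to exponential order, $T$ computed on $\lceil(1+1/M)L\rceil$ slots matches both error probabilities of the Neyman–Pearson test on $L$ slots. For the value $M=10$ used in [1], a window 10% longer suffices for every network and every SNR.

We prove (9) in the rest of this section and the sharpness in Section V. The next lemma, proved in Appendix C, gives an explicit pair of tilted laws with equal marginals. Such pairs describe the zero-rate exponents for finite alphabets [7], [8].

**Lemma 2.** *There is a vector $\mathbf w\in[0,\bar\alpha/\alpha)^N$, continuous in $\alpha\in(0,1)$, with the following properties. Put $\mathbf w'=\alpha\mathbf w/\bar\alpha$ and $\mu_k=1/(1-w_k')$. Then*
$$K_\alpha(\mathbf c)=\alpha\log\Delta(\mathbf w)-\bar\alpha\sum_k\log\mu_k\ \le\ \alpha\bar\alpha\sum_kc_k.\tag{10}$$
*Under each of the laws $\tilde P\propto e^{-\mathbf w^T\mathbf z}p_{\mathbf c}(\mathbf z)$ and $\tilde Q\propto e^{\mathbf w'^T\mathbf z}p_{\mathbf 0}(\mathbf z)$, the variable $Z_k$ is gamma with shape $M$ and scale $\mu_k$.*

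### B. Performance of the statistic

Under $\mathcal H_0$, Chernoff's bound gives $\Pr(LM\phi(\hat c_k^+)>y)\le e^{-y}$ for $y\ge0$. The nodes are independent, so $LT$ is stochastically dominated by a gamma variable with shape $N$. Therefore
$$P_{\rm fa}\le(1+LE_0)^{N-1}e^{-LE_0}.$$

For $w'\in[0,1)$ and $x\ge-1$ we have $\phi(x^+)\ge w'(1+x)+\log(1-w')$. So $T\le E_0$ implies
$$\frac1L\sum_l\mathbf w^T\mathbf Z(l)\le\frac{\bar\alpha}{\alpha}\Big(E_0+M\sum_k\log\mu_k\Big).$$
Chernoff's bound, (3) and (10) then give, for every $\alpha$ and $L$,
$$P_{\rm md}\le\exp\Big(-L\,\frac{MK_\alpha(\mathbf c)-\bar\alpha E_0}{\alpha}\Big).$$

To obtain a zero-rate test, each node clips its term of (6) at $E_0+1$ and rounds it up to a multiple of $1/L$. This does not increase $P_{\rm md}$, and a false alarm then requires $T>E_0-N/L$. The rounded terms can be summed with $O(\log L)$ bits on any fixed connected graph. Hence $M\mathcal R\subseteq\mathcal R_{\rm D}$.

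### C. Converse for zero-rate tests

Let
$$e_0=D(\tilde Q\|P_{\mathbf 0})=M\Big(\mathbf w'^T\boldsymbol\mu-\sum_k\log\mu_k\Big),\qquad e_1=D(\tilde P\|P_{\mathbf c})=M\big(\log\Delta(\mathbf w)-\mathbf w^T\boldsymbol\mu\big).$$
These are continuous nonnegative functions of $\alpha$, and $\bar\alpha e_0+\alpha e_1=MK_\alpha$.

Suppose that a zero-rate test attains $(E_0,E_1)\notin M\mathcal R$. Then the open sets $\{\alpha:e_0<E_0\}$ and $\{\alpha:e_1<E_1\}$ cover $(0,1)$. Both are nonempty, since by (10) $e_0\to0$ as $\alpha\to0$ and $e_1\to0$ as $\alpha\to1$. By connectedness they intersect. Fix $\alpha$ such that
$$e_0<E_0,\qquad e_1<E_1.\tag{11}$$

By Markov's inequality, we can fix all the randomness of the protocol while at most tripling both error probabilities. Append the decision to the transcript. There are $e^{o(L)}$ transcripts, and the data that produce any one of them form a product set, with one factor per node.

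Let $\mathcal T$ be the product set on which $|\frac1L\sum_lZ_k(l)-M\mu_k|\le L^{-1/3}$ for all $k$. Then $\tilde P^L(\mathcal T)\to1$, and uniformly on $\mathcal T$,
$$\frac{d\tilde P^L}{dP_{\mathbf c}^L}=e^{Le_1+o(L)},\qquad\frac{d\tilde Q^L}{dP_{\mathbf 0}^L}=e^{Le_0+o(L)}.$$

Since $e_1<E_1$, the part of $\mathcal T$ on which the test decides $\mathcal H_0$ has vanishing $\tilde P^L$-probability. So there is a product set $\mathcal B=\prod_k\mathcal B_k\subseteq\mathcal T$ on which the test decides $\mathcal H_1$ and for which $\tilde P^L(\mathcal B)\ge e^{-o(L)}$.

The law $\tilde Q$ is the product of the marginals $\tilde P_k$ of $\tilde P$. Hence
$$\tilde Q^L(\mathcal B)=\prod_k\tilde P_k^L(\mathcal B_k)\ge\tilde P^L(\mathcal B)^N\ge e^{-o(L)}.\tag{12}$$
It follows that $P_{\rm fa}\ge e^{-Le_0-o(L)}$, which contradicts $e_0<E_0$. Thus $\mathcal R_{\rm D}=M\mathcal R$.

### D. Converse for centralized tests

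Define the Chernoff functions
$$C_\alpha=-\log\int p_{\mathbf c}^{\alpha}\,p_{\mathbf 0}^{\bar\alpha},\qquad B_\alpha(\theta)=-\log\int q_\theta^{\alpha}\,q_0^{\bar\alpha}.$$
The main step is an inequality for a single node that is told the source energy. It is proved in Appendix D.

**Lemma 3.** *For $G\sim\gamma_M$, $\alpha\in(0,1)$ and $x\ge0$, we have $\mathbb E[B_\alpha(xG)]\le(M+1)A_\alpha(x)$.*

Let $\pi_\sigma$ be the density of $\sigma G$. By Hölder's inequality,
$$p_{\mathbf c}(\mathbf z)^\alpha p_{\mathbf 0}(\mathbf z)^{\bar\alpha}\ge\int\Big[\gamma_M(g)\prod_kq_{c_kg}(z_k)\Big]^\alpha\Big[\pi_\sigma(g)\prod_kq_0(z_k)\Big]^{\bar\alpha}dg.$$
Integrate over $\mathbf z$ and apply Jensen's inequality with respect to $\pi_\sigma$. This gives
$$C_\alpha\le\alpha D(\pi_\sigma\|\gamma_M)+\sum_k\mathbb E[B_\alpha(\sigma c_kG)].$$
Here $D(\pi_\sigma\|\gamma_M)=M\phi(\sigma-1)$. Applying Lemma 3 and minimizing over $\sigma$, we obtain
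$$C_\alpha\le(M+1)K_\alpha(\mathbf c).\tag{13}$$

The rest is the standard converse for Hoeffding's trade-off [11]. Let $R\propto p_{\mathbf c}^\alpha p_{\mathbf 0}^{\bar\alpha}$, and now put $e_0=D(R\|P_{\mathbf 0})$ and $e_1=D(R\|P_{\mathbf c})$. These are continuous in $\alpha\in(0,1)$, and $\bar\alpha e_0+\alpha e_1=C_\alpha$.

Suppose that a test attains $(E_0,E_1)\notin(M+1)\mathcal R$. By (13), the connectedness argument again gives an $\alpha$ satisfying (11). The law of large numbers and a change of measure then show that both decisions have vanishing $R^L$-probability, which is impossible. This proves (9). ∎

**Remark 2.** Under the exact law (1), the statistic $T_{L-FD}$ of [1, eq. (13)] attains no pair of positive exponents. Let $m_k$ and $p_k$ be the first two sample moments of $(Z_k(l)-M)/\sqrt M$. Let $x_k$ be the larger root of $x^2+(M+2+\sqrt Mm_k)x=p_k+\sqrt Mm_k-1$. Then
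$$\frac{2T_{L-FD}}L=\sum_k\Big(p_k-\frac{p_k-2\sqrt Mx_km_k+Mx_k^2}{1+2x_k}\Big)-\log\det\boldsymbol\Sigma(\mathbf x)+\Omega,$$
where $\Omega$ is a nonnegative continuous function of the moments wherever all $x_k>-1/2$.

Under $\mathcal H_1$ this expression converges to a constant, so $P_{\rm md}\to0$ forces a threshold of at most $O(L)$. Under $\mathcal H_0$, for fixed $a>0$, the event $0\le Z_1(1)-\sqrt{aML}\le1$ has probability $e^{-O(\sqrt L)}$. Given this event, $\mathbf m\to\mathbf 0$ and $\mathbf p\to(1+a,1,\dots,1)$. The expression then has a limit of at least $a-O(\sqrt a)$. Taking $a$ large gives $P_{\rm fa}\ge e^{-O(\sqrt L)}$.

## V. General sources and the extremal networks

Remark 1 of [1] notes that a non-Gaussian source adds a fourth-moment parameter to the model. We show that this parameter determines the worst-case loss in the false alarm exponent.

In (1), let the vectors $(s_{l,1},\dots,s_{l,M})$ be i.i.d. over $l$ and independent of the noise, with any law such that
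$$\mathbb EG=M,\qquad\nu=\mathrm{Var}(G)/M^2<\infty.$$
For i.i.d. coefficients $\nu=(\mathbb E|s|^4-1)/M$, and for the Gaussian source $\nu=1/M$. Given $G$, the energies are still independent with densities $q_{c_kG}$. Write $P$ for the law of $\mathbf Z$ under $\mathcal H_1$ and $P_k$ for its marginals.

Let $\mathsf E_{\rm C}$ and $\mathsf E_{\rm D}$ be the suprema of $\liminf-\frac1L\log P_{\rm fa}$ over centralized and zero-rate tests with $P_{\rm md}\to0$. Both classes may know $\mathbf c$ and the source law.

**Theorem 3.** *For every $M\ge1$ and every such source law, $\mathsf E_{\rm D}=\sum_kD(P_k\|q_0)$ and*
$$\sup_{N\ge1,\ \mathbf c\ne\mathbf 0}\ \frac{\mathsf E_{\rm C}}{\mathsf E_{\rm D}}=1+\nu.\tag{14}$$

The proof uses the following lemma, proved in Appendix E.

**Lemma 4.** *For $\theta\ge0$ and $\tau>0$,*
$$D(q_\theta\|q_\tau)\le\Big(\frac\theta\tau-1\Big)^2M\phi\Big(\frac\tau M\Big),\qquad D(q_\theta\|q_0)\le\frac{\theta^2}{2M}.$$

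### A. The upper bound

All the divergences below are finite, by Lemma 4 and convexity. Stein's lemma [12] gives $\mathsf E_{\rm C}=D(P\|P_{\mathbf 0})$.

The formula for $\mathsf E_{\rm D}$ is the analogue of [5], [6]. To attain it, each node with $c_k>0$ runs its own Stein test, and the network decides $\mathcal H_1$ when all these nodes do. For the converse, apply the argument leading to (12) with $\tilde P=P$ and $\tilde Q=\prod_kP_k$. Take for $\mathcal T$ the set on which each node's average log-likelihood ratio is within $\varepsilon$ of $D(P_k\|q_0)$, and let $\varepsilon\to0$.

Among product laws $Q$, the divergence $D(P\|Q)$ is minimized by $\prod_kP_k$. Convexity and Lemma 4 therefore give
$$\mathsf E_{\rm C}-\mathsf E_{\rm D}=D\Big(P\,\Big\|\prod_kP_k\Big)\le\sum_k\mathbb E\,D(q_{c_kG}\|q_{c_kM})\le\nu M\sum_k\phi(c_k).$$
The Donsker–Varadhan inequality, with the function $z\mapsto c_kz/(1+c_k)$, gives $D(P_k\|q_0)\ge M\phi(c_k)$. Hence $\mathsf E_{\rm C}\le(1+\nu)\mathsf E_{\rm D}$.

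### B. Networks that approach the bound

We use many weak nodes that together can track the source energy. Fix $b>0$, let every $c_k$ equal $c=b/\sqrt{MN}$, and let $N\to\infty$. Consider one spatial sum per slot,
$$X=\frac1{\sqrt{MN}}\sum_k(Z_k-M).$$
By the central limit theorem given $G$, the variable $X$ converges in law to $\xi$ under $\mathcal H_0$ and to $bG/M+\xi$ under $\mathcal H_1$. Here $\xi$ is standard normal and independent of $G$.

Relative entropy does not increase under processing, and it is lower semicontinuous under weak convergence [12]. So
$$\liminf_N\mathsf E_{\rm C}\ge D(bG/M+\xi\,\|\,\xi)\ge\frac{(1+\nu)b^2}2-\frac12\log(1+\nu b^2).\tag{15}$$
The last step bounds the differential entropy of $bG/M+\xi$ by that of a Gaussian variable with the same variance.

Next we show that $\limsup_N\mathsf E_{\rm D}\le b^2/2$. By Lemma 4,
$$D(P_k\|q_0)=\mathbb E\,D(q_{cG}\|q_0)-I(G;Z_k)\le\frac{(1+\nu)Mc^2}2-I(G;Z_k).$$
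Put $\Lambda_g=q_{cg}/q_0$, $\Lambda=\mathbb E\Lambda_G$ and $\eta(y)=y\log y-y+1\ge0$. Then the mutual information is
$$I(G;Z_k)=\mathbb E\int\Lambda\,\eta(\Lambda_G/\Lambda)\,\gamma_M.$$

For fixed $z$ and $g$, as $c\to0$,
$$\Lambda_g(z)=1+cg(z/M-1)+o(c),\qquad\Lambda(z)=1+cM(z/M-1)+o(c).$$
The second expansion follows by dominated convergence, since $\theta\mapsto q_\theta(z)/q_0(z)$ is Lipschitz on $[0,\infty)$. Fatou's lemma gives
$$\liminf_{c\to0}\frac{I(G;Z_k)}{c^2}\ge\frac{\mathrm{Var}(G)}2\int\Big(\frac zM-1\Big)^2\gamma_M(z)\,dz=\frac{\nu M}2.$$
Since $NMc^2=b^2$, the bound on $\mathsf E_{\rm D}$ follows. Together with (15), it yields
$$\liminf_N\frac{\mathsf E_{\rm C}}{\mathsf E_{\rm D}}\ge1+\nu-\frac{\log(1+\nu b^2)}{b^2}.$$
Letting $b\to\infty$ proves Theorem 3. ∎

*Sharpness in Theorem 2.* Take the Gaussian source and $\beta<M+1$. By (14), there are $N$, $\mathbf c$ and $E_0$ with $(\beta/M)\mathsf E_{\rm D}<E_0<\mathsf E_{\rm C}$. Compare the average log-likelihood ratio with $E_0$. This test has $P_{\rm fa}\le e^{-LE_0}$, and by Chernoff's bound it has some miss exponent $E_1>0$. Thus $(E_0,E_1)\in\mathcal R_{\rm C}$. However, every pair in $\beta\mathcal R=(\beta/M)\mathcal R_{\rm D}$ has first coordinate at most $(\beta/M)\mathsf E_{\rm D}$. ∎

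**Remark 3.** The restriction to energies is essential. For the Gaussian source, an FC with the complex samples and known channels has false alarm exponent $M\phi(\sum_kc_k)$. For equal gains tending to zero, its ratio to $\mathsf E_{\rm D}=M\sum_k\phi(c_k)$ tends to $N$.

## VI. Conclusions

For energy measurements of a white Gaussian source, with known noise and independent slots, centralized processing improves on local processing by at most the factor $1+1/M$. This holds for the Fisher information and for the whole region of error exponents, and the factor is sharp in both cases. One spatial sum attains the best zero-rate exponents. In the extremal networks, one spatial sum per slot recovers asymptotically the whole gain.

Our extremal example for detection lies where the miss exponent is small. We have not determined the best constant when the two exponents are required to be equal.

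## Appendix A: Ratios of Bessel functions

For $u>0$ let $f=f_M(u)=uF_M'(u)/F_M(u)$ and $g=f_{M+1}(u)$. Both are positive and tend to zero as $u\to0$. The series (2) gives $F_M'=F_{M+1}/M$ and $uF_M''+MF_M'=F_M$. Therefore
$$u=f\,(M+g),\qquad uf'=u-f^2-(M-1)f.\tag{16}$$
The bounds $f\le u/M$ and $F_M(u)\le e^{2\sqrt u}$ justify the differentiations under the integral sign and the integrations by parts in this paper. We need three further facts.

*1) The function $f$ is concave, with $f'(0)=1/M$.* The product formula for Bessel functions [13, §15.41] reads $F_M(u)=\prod_n(1+4u/j_n^2)$, where $j_n$ are the positive zeros of the Bessel function $J_{M-1}$. Hence $f=\sum_n4u/(j_n^2+4u)$ is concave. The value of $f'(0)$ follows from (2).

*2) We have*
$$g\ge\kappa f.\tag{17}$$
This is a classical Turán inequality [14]. Since $(M)_j(M+2)_j\le(M+1)_j^2$, the Cauchy–Schwarz inequality gives $F_{M+1}^2\le F_MF_{M+2}$. Now use $Mf=uF_{M+1}/F_M$ and $(M+1)g=uF_{M+2}/F_{M+1}$.

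*3) We have*
$$\delta:=f-g\le\psi(g):=\frac g{M+2\kappa g}.\tag{18}$$
We use a comparison argument for the Riccati equation, a standard method for such ratios [15]. From (16), for $M$ and for $M+1$, we get $uf'=f(1-\delta)$ and $ug'=(M+g)\delta$. Hence $y=\psi(g)-\delta$ satisfies
$$uy'=\delta\big[\psi'(g)(M+g)+M-1+2g+\delta\big]-g.$$

Put $x=2g/(M+1)$. Then $M+2\kappa g=M(1+x)$, $2g-2\kappa g=x$ and $g/M\ge x/2$. At any $u>0$ with $y\le0$ we have $\delta\ge\psi(g)>0$, so
$$\frac{uy'}{\psi(g)}\ge\psi'(g)(M+g)+\psi(g)-1+x\ge\frac{1+x/2}{(1+x)^2}+\frac{x/2}{1+x}-1+x\ge\frac{x^2}{1+x}>0.$$
Since $y(0)=0$, the function $y$ can never become negative. This proves (18).

## Appendix B: Proof of Lemma 1

Let $q_\theta^*$ be the density (2) with $M+1$ in place of $M$. Write $\mathbb E_\theta$ and $\mathbb E^*_\theta$ for expectations under $q_\theta$ and $q_\theta^*$. For $\theta>0$, (2) gives
$$\partial_\theta q_\theta=q_\theta^*-q_\theta=-\partial_zq_\theta^*,\qquad\frac{q_\theta^*(z)}{q_\theta(z)}=\frac{f(\theta z)}\theta.\tag{19}$$
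Thus $\mathbb E_\theta f(\theta Z)=\theta$, and in the same way $\mathbb E_\theta^*g(\theta Z)=\theta$. By (18) and the concavity of $\psi$,
$$J(\theta)=\int\frac{(q_\theta^*)^2}{q_\theta}-1=\frac{\mathbb E_\theta^*[f(\theta Z)-g(\theta Z)]}\theta\le\frac{\psi(\theta)}\theta=\frac1{M+2\kappa\theta}.$$
At $\theta=0$ the score is $Z/M-1$, so $J(0)=1/M$. ∎

## Appendix C: Proof of Lemma 2

The objective in (7) is strictly concave in $w$. With $d=1/(1+w)$ and $\mu=1/(1-\alpha w/\bar\alpha)$, its derivative is $\alpha(d+xd^2-\mu)$. This is nonnegative at $w=0$ and tends to $-\infty$ at the other endpoint. The maximizer is therefore the unique solution of
$$\mu=d+xd^2.\tag{20}$$

Write $d=1-\bar\alpha r$ with $r\in[0,1)$. Then $\mu=d/(1-r)$, and (20) becomes
$$x=h_\alpha(r):=\frac r{(1-r)(1-\bar\alpha r)}.$$
The function $h_\alpha$ has nonnegative Taylor coefficients and maps $[0,1)$ onto $[0,\infty)$. Its inverse $r_\alpha$ is thus increasing and concave. By the envelope theorem,
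$$A_\alpha(0)=0,\qquad A_\alpha'(x)=\alpha(1-d)=\alpha\bar\alpha\,r_\alpha(x).\tag{21}$$
Taking $\sigma=1$ in (8) gives the inequality in (10).

The objective in (8) is strictly convex, and its minimizer is the unique root of
$$\frac1\sigma=1+\bar\alpha\sum_kc_kr_\alpha(\sigma c_k).$$
The left side is strictly decreasing in $\sigma$ and the right side is increasing, so the root is continuous in $\alpha$.

Let $w_k$ be the maximizer in (7) for $x=\sigma c_k$, and let $d_k=1/(1+w_k)$. The last equation says that $\sigma\sum_kc_k(1-d_k)=1-\sigma$, and hence $\Delta(\mathbf w)=\sigma^{-1}\prod_k(1+w_k)$. Substituting these into (7) and (8) gives the equality in (10).

The claim about $\tilde Q$ is immediate. The polynomial $\Delta$ is affine in each variable. So by (3), under $\tilde P$ the variable $Z_k$ is gamma with shape $M$ and scale
$$\partial_{w_k}\log\Delta(\mathbf w)=d_k+\sigma c_kd_k^2.$$
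This equals $\mu_k$ by (20). ∎

## Appendix D: Proof of Lemma 3

Fix $\theta>0$. Let $\langle\cdot\rangle$ denote expectation under the density proportional to $\omega(z)=F_M(\theta z)^\alpha z^{M-1}e^{-z}$. Write $u=\theta z$ and $\rho=\langle f^2/u\rangle$. By (16),
$$\frac d{dz}\big[f(\theta z)\,\omega(z)\big]=\Big(\theta-\bar\alpha\theta\,\frac{f^2}u-f\Big)\omega(z).$$
The boundary terms vanish, so integration gives
$$\langle f\rangle=\theta(1-\bar\alpha\rho).\tag{22}$$
This calculation is also valid for $\alpha=0$.

Since $B_\alpha(\theta)=\alpha\theta-\log\int F_M(\theta z)^\alpha\gamma_M(z)\,dz$, we obtain
$$B_\alpha'(\theta)=\alpha\big(1-\langle f\rangle/\theta\big)=\alpha\bar\alpha\rho.$$

By (16) and (17),
$$\kappa\,\frac{f^2}u=\frac{\kappa f}{M+g}\le\frac f{M+1+f}.$$
Put $r=\kappa\rho$. Jensen's inequality gives $r\le\langle f\rangle/(M+1+\langle f\rangle)<1$. Using (22) and $\rho\ge r$,
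$$\frac r{1-r}\le\frac{\langle f\rangle}{M+1}\le\frac{\theta\,(1-\bar\alpha r)}{M+1}.$$
This says that $h_\alpha(r)\le\theta/(M+1)$. Therefore
$$B_\alpha'(\theta)\le\frac{\alpha\bar\alpha}\kappa\,r_\alpha\Big(\frac\theta{M+1}\Big).$$

Finally, $r_\alpha$ is concave and $\mathbb EG'=M+1$, so
$$\frac d{dx}\mathbb E[B_\alpha(xG)]=M\,\mathbb E[B_\alpha'(xG')]\le(M+1)\,\alpha\bar\alpha\,r_\alpha(x).$$
By (21), the right side is $(M+1)A_\alpha'(x)$. Integrating from $x=0$ completes the proof. ∎

## Appendix E: Proof of Lemma 4

Let $H(t,t')=\mathbb E_t^*[f'(t'Z)]$. The function $f'$ is nonincreasing. The law $q_t^*$ is stochastically increasing in $t$, because it is gamma with shape $M+1$ plus a Poisson variable of mean $t$. Hence $H$ is nonincreasing in both arguments, and $H\le1/M$.

By (19) and integration by parts, $\partial_t\mathbb E_t[f(t'Z)/t']=H(t,t')$. Since $\mathbb E_{t'}f(t'Z)=t'$, it follows that
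$$\partial_{t'}D(q_\theta\|q_{t'})=1-\frac{\mathbb E_\theta f(t'Z)}{t'}=\int_\theta^{t'}H(t,t')\,dt.$$
Integrate over $t'$ from $\theta$ to $\tau$ and write $\theta_x=(1-x)\tau+x\theta$. This gives
$$D(q_\theta\|q_\tau)=(\theta-\tau)^2\iint_{0\le y\le x\le1}H(\theta_x,\theta_y)\,dx\,dy.$$
Taking $\tau=0$ proves the second inequality of the lemma.

The double integral is nonincreasing in $\theta$, so
$$D(q_\theta\|q_\tau)\le(\theta/\tau-1)^2\,D(q_0\|q_\tau).$$
To bound the last factor, use (22) with $\alpha=0$ and $\theta=\tau$. It gives $\partial_\tau D(q_0\|q_\tau)=1-\langle f\rangle/\tau=\rho$. Since $f\le u/M$, we have $\rho\le\langle f\rangle/M=\tau(1-\rho)/M$, and thus $\rho\le\tau/(M+\tau)$. Integration in $\tau$ yields $D(q_0\|q_\tau)\le M\phi(\tau/M)$. ∎
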